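\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\rr}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bD}{\mathbf D}
\newcommand{\bL}{\mathbf L}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\by}{\mathbf y}
\newcommand{\bff}{\mathbf f}
\newcommand{\be}{\mathbf e}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\bdelta}{\boldsymbol\delta}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Pivoted Loewner pencils for stable reconstruction of short cosine sums and the problem of real frequencies}
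\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Derevianko, Plonka and Razavi showed that a Loewner matrix pencil recovers a cosine sum of length $M$ from exact equidistant samples. We extend this result to noisy data. Given an even number $N\ge 2M$ of samples and an upper bound $\epsilon$ for the noise, we form a real symmetric $M\times M$ Loewner pencil by column pivoting and a random diagonal shift. With probability at least $1/2$ it yields a sum of length $M$ whose samples are within $(2M)^C\epsilon$ of the exact ones, where $C$ is an absolute constant. Neither separated frequencies nor small noise are required. If the coefficients of the signal are positive, then the computed frequencies are real and the computed coefficients are positive at every noise level. For coefficients of arbitrary sign, non-real frequencies may occur. We show that they cannot be avoided efficiently: with real frequencies, the best $M$-term error is NP-hard to approximate, even within the factor $2^{N^c}$ for any fixed $c$.
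\end{abstract}

\section{Introduction}

Our subject is the reconstruction of a function
\begin{equation}\label{model}
f(t)=\sum_{j=1}^M\gamma_j\cos(\phi_jt),\qquad \gamma_j\in\rr\setminus\{0\},
\end{equation}
with distinct frequencies $\phi_j\in[0,K)$. Let $h=\pi/K$ and $\bff=(f(h(2k+1)/2))_{k=0}^{N-1}$. We observe $\by=\bff+\be\in\rr^N$ and ask three questions.
\begin{enumerate}
\item Can a Loewner pencil recover $\bff$ with an error proportional to the noise, however close the frequencies and however large the noise?
\item For which signals can the computed frequencies be guaranteed to be real?
\item Can an efficient method keep them real for all signals?
\end{enumerate}

The ESPIRA method of \cite{DPP} was adapted to the model \eqref{model} by Derevianko, Plonka and Razavi \cite{DPR}. For $\be=\mathbf 0$ and $N>2M$, their Theorem 3.5 identifies the numbers $\cos(\phi_jh)$ as the eigenvalues of a real $(N-M)\times M$ Loewner pencil. For noisy data they select the columns greedily and observe that the parameters usually come out real. They prove neither an error bound nor reality. Other pencils for trigonometric models are given in \cite{CL}. The sensitivity of Loewner pencils is studied in \cite{EI}, and pivoting in Loewner matrices is used in \cite{GW}.

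More is known for exponential sums. The bounds for ESPRIT in \cite{LLF,HL} concern frequencies in separated clumps and noise below a threshold. Those of Huang and Liu \cite{HL} reach the minimax order found in \cite{BGY}. Separated frequencies in strong random noise are treated in \cite{DELZ}. Without separation, the signal can be recovered in polynomial time \cite{CKPS,O,CCSW}, but the output is not a sum of length $M$. Cai, Chen, Shao and Wang \cite[Theorem 1.4]{CCSW} obtain $M$ real frequencies from few random samples. Their error is a constant multiple of the noise plus a small fraction of the signal, and their running time is $\tilde{\mathcal O}(M)^{\mathcal O(M)}$. We know of no published polynomial-time method that returns $M$ real frequencies and amplifies arbitrary noise by a factor polynomial in $M$, even for positive coefficients.

We answer the first question affirmatively, the second for all sums with positive coefficients, and the third negatively under a standard complexity assumption. Section 2 derives the pencil and the algorithm, whose cost is almost linear in $N$. Section 3 contains the stability theorem. For Gaussian noise of variance $\sigma^2$ it bounds the Euclidean error over all $N$ samples by a power of $2M$ times $\sigma\sqrt{\log N}$. Section 4 proves the hardness result. The exponent in our bound is large and has not been optimized, and the estimates of \cite{O,CCSW} depend much more mildly on $M$. The algorithm needs a bound for the noise and is analyzed in exact arithmetic.

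Throughout, $N=2n$ with $n\ge M$. If the number of samples is odd, we discard the last one. We write $\Pi_k$ for the real polynomials of degree at most $k$, and $T_k$ for the Chebyshev polynomials. The relation $X\lesssim Y$ means $X\le(2M)^CY$ with an absolute constant $C$, and $X\asymp Y$ means that $X/Y$ lies between two positive absolute constants.

\section{Symmetric Loewner pencils for cosine sums}

\subsection{The transformed data}

Define $V_k\in\Pi_k$ by $V_k(\cos\theta)=\cos((k+\frac12)\theta)/\cos\frac\theta2$. These polynomials are orthonormal for a probability measure on $[-1,1]$. To $\by\in\rr^N$ we assign the linear functional $\Lambda_\by$ on $\Pi_{N-1}$ with $\Lambda_\by(V_k)=y_k$. For a cosine sum,
\begin{equation}\label{atoms}
\Lambda_\bff(v)=\sum_{j}\gamma_j\cos\big(\tfrac{\phi_jh}2\big)\,v(x_j),\qquad x_j=\cos(\phi_jh).
\end{equation}
For $a=0,\dots,n-1$ put
\[
\theta_a=\tfrac{(2a+1)\pi}{2n},\quad z_a=\cos\theta_a,\quad s_a=\sin\tfrac{\theta_a}2,\quad c_a=\cos\tfrac{\theta_a}2,\quad \delta_a=\tfrac{\sin\theta_a}n,\quad p_a(x)=\frac{\delta_aT_n(x)}{x-z_a}.
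\]
The polynomial $p_a$ equals $(-1)^a$ at $z_a$ and vanishes at the other nodes. Partial fractions give
\begin{equation}\label{prod}
p_ap_b=T_n\,(\chi_{ab}\,p_a+\chi_{ba}\,p_b),\qquad \chi_{ab}=\frac{\delta_b}{z_a-z_b},\qquad a\ne b.
\end{equation}
We have $s_a,c_a\ge\frac1{2n}$ and $\sin\theta_a\ge\frac1n$. The product formula for $\cos\theta_a-\cos\theta_b$ and concavity yield $|z_a-z_b|\ge(s_a+s_b)(c_a+c_b)|a-b|/n$. Hence
\begin{equation}\label{up}
|\chi_{ab}|\le\frac2{|a-b|},\qquad c_a|\chi_{ab}|\le\frac{2\min(c_a,c_b)}{|a-b|}.
\end{equation}
The mean value theorem gives
\begin{equation}\label{low}
|\chi_{ab}|\ge\frac1{14|a-b|^2},\qquad c_a\le(1+\pi|a-b|)\,c_b .
\end{equation}
We represent the data by the $N$ numbers
\[
u_a=\Lambda_\by(T_np_a),\qquad d_a=\Lambda_\by(p_a^2),
\]
and we measure noise in the norm
\[
\|\by\|_*=\sqrt n\,\max_a\frac{\max(|u_a|,|d_a|)}{c_a}.
\]

\begin{lemma}\label{norm}
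We have $\|\by\|_2^2\asymp n\sum_a(u_a^2+d_a^2)/c_a^2$. In particular, $\|\by\|_*\le C_0\|\by\|_2$ with an absolute constant $C_0\geq 1$.
\end{lemma}

\begin{proof}
Let $v=\sum_a(\alpha_ap_a^2+\beta_aT_np_a)=\sum_kv_kV_k$ and $F(\theta)=v(\cos\theta)\cos\frac\theta2$. Then
\[
F(\theta_a)=c_a\alpha_a,\qquad \frac{F'(\theta_a)}n=-c_a\Big(\beta_a+\Big(\frac{\cot\theta_a}n+\frac{s_a}{2nc_a}\Big)\alpha_a\Big),
\]
and the inner bracket has modulus at most $2$. Write $F=\sum_\kappa F_\kappa\ee^{\ii\kappa\theta}$ with half-integers $|\kappa|<N$. At the $N$ equidistant points $\pm\theta_a$ we have $\ee^{\ii N\theta}=-1$, so that there
\[
F=\sum_{0<\kappa<N}(F_\kappa-F_{\kappa-N})\ee^{\ii\kappa\theta},\qquad
\frac{F'}{n}=\ii\sum_{0<\kappa<N}\Big(\frac\kappa nF_\kappa+\Big(2-\frac\kappa n\Big)F_{\kappa-N}\Big)\ee^{\ii\kappa\theta}.
\]
The $2\times2$ matrices acting on $(F_\kappa,F_{\kappa-N})$ have bounded entries and determinant $2$. The discrete Parseval identity therefore gives $\sum_ac_a^2(\alpha_a^2+\beta_a^2)\asymp n\sum_kv_k^2$. In particular the $p_a^2$ and $T_np_a$ form a basis of $\Pi_{N-1}$. Since $\sum_kv_ky_k=\sum_a(\alpha_ad_a+\beta_au_a)$, the claim follows by duality.
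\end{proof}

\subsection{The pencil and the algorithm}

Let $\bL^{(i)}=(\Lambda_\by(x^ip_ap_b))_{a,b=0}^{n-1}$ for $i=0,1$. From $xp_b=z_bp_b+\delta_bT_n$ we obtain $\bL^{(1)}=\bL^{(0)}\diag(z_a)+\bu\bdelta^T$. With $g_a=u_a/\delta_a$, formula \eqref{prod} shows that
\[
L^{(i)}_{ab}=\delta_a\delta_b\,\frac{z_a^i\,g_a-z_b^i\,g_b}{z_a-z_b},\qquad a\ne b.
\]
Up to scaling, these are symmetric Loewner matrices. This way of passing from moments to Loewner matrices is classical \cite{F}. For Loewner pencils in general see \cite{MA}.

Let $S\cup\Gamma$ be a partition of $\{0,\dots,n-1\}$ with $|S|=M$. Let $\bZ=\diag(z_k)_{k\in S}$, and let $\bD$ be a real diagonal matrix. We use the symmetric matrices
\begin{equation}\label{AB}
\bA=\bL^{(0)}_{S,S}+\bD,\qquad \bB=\bL^{(1)}_{S,S}+\bD\bZ=\bA\bZ+\bu_S\bdelta_S^T .
\end{equation}
If $\bA$ is invertible, put
\begin{equation}\label{Q}
\bw=-\bA^{-1}\bu_S,\qquad r=T_n+\sum_{k\in S}w_kp_k,\qquad Q=\frac r{T_n}.
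\end{equation}
Then $\bA^{-1}\bB=\bZ-\bw\bdelta_S^T$. The eigenvalues $\tilde x_1,\dots,\tilde x_M$ of $z\bA-\bB$ are thus the zeros of $q(z)=Q(z)\prod_{k\in S}(z-z_k)$. The next lemma is a form of Gaussian quadrature, cf.\ \cite{GoW}.

\begin{lemma}\label{gauss}
Let $\bA$ be invertible. Assume that the $\tilde x_j$ are distinct and differ from all $z_\ell$, $\ell\in\Gamma$. Then there is exactly one functional $\nu(v)=\sum_{j=1}^M\lambda_jv(\tilde x_j)$ with
\begin{equation}\label{match}
\nu(T_np_k)=u_k,\qquad \nu(p_k^2)=A_{kk},\qquad k\in S.
\end{equation}
It is real on real polynomials, and all $\lambda_j$ are nonzero. If $\bA+\bB$ and $\bA-\bB$ are positive definite, then $\tilde x_j\in(-1,1)$ and $\lambda_j>0$ for all $j$.
\end{lemma}

\begin{proof}
Let $\omega_\Gamma=\prod_{\ell\in\Gamma}(x-z_\ell)$. The $2M$ polynomials in \eqref{match} form a basis of $\omega_\Gamma^2\Pi_{2M-1}$, so \eqref{match} defines a functional on this space. By \eqref{prod} it maps $p_kp_b$ to $A_{kb}$ for $k,b\in S$. Hence it annihilates the polynomials $rp_k$, $k\in S$, which span $\omega_\Gamma^2q\,\Pi_{M-1}$. As $\omega_\Gamma(\tilde x_j)\ne0$, it is a unique combination of the evaluations at the $\tilde x_j$. By uniqueness, this combination is invariant under conjugation.

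With the square matrix $\mathbf V=(p_k(\tilde x_j))_{k,j}$ we get $\bA=\mathbf V\diag(\lambda_j)\mathbf V^T$. Thus $\mathbf V$ is invertible and $\lambda_j\ne0$. If $\bA\pm\bB$ are positive definite, then so is $\bA$, and the eigenvalues lie in $(-1,1)$. Then $\mathbf V$ is real, and the factorization gives $\lambda_j>0$.
\end{proof}

We choose $S$ as in the strong rank-revealing QR method of Gu and Eisenstat \cite{GE}. The volume of a set of columns is the square root of its Gram determinant.

\begin{algorithm}[ht]
\caption{Pivoted symmetric Loewner pencil}\label{alg}
\textbf{Input:} $\by\in\rr^{2n}$, $M\le n$, and a noise bound $\epsilon>0$. Put $\eta=\epsilon/\sqrt n$.
\begin{enumerate}
\item Compute all $u_a,d_a$. Let $\mathbf F$ denote the $(2n+1)\times n$ matrix obtained by stacking $\diag(c_a^{-1})\bL^{(0)}$, $\bu^T$ and $\eta\mathbf I_n$.
\item Find a set $S$ of $M$ columns of $\mathbf F$ whose volume cannot be more than doubled by exchanging one column.
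\item Draw $t_k$, $k\in S$, independently and uniformly from $[7M,8M]$. Form $\bA,\bB$ in \eqref{AB} with $\bD=\diag(\eta c_kt_k)_{k\in S}$.
\item Compute the eigenvalues $\tilde x_j$ of $z\bA-\bB$, and solve \eqref{match} for the $\lambda_j$.
\item Put $\tilde\phi_j=h^{-1}\arccos\tilde x_j$ and $\tilde\gamma_j=\lambda_j/\cos(\tilde\phi_jh/2)$.
\end{enumerate}
\textbf{Output:} $\tilde f(t)=\sum_{j=1}^M\tilde\gamma_j\cos(\tilde\phi_jt)$, with sample vector $\tilde\bff$.
\end{algorithm}

\begin{remark}
1. For exact samples of a sum with exactly $M$ terms one may take $\epsilon=0$ and any $S$ of nonzero volume. Then $\mathbf V=(p_k(x_j))_{k\in S,j}$ is invertible, and \eqref{atoms} gives $z\bA-\bB=\mathbf V\diag\big(\gamma_j\cos(\frac{\phi_jh}2)(z-x_j)\big)\mathbf V^T$. This is the exact recovery property of \cite[Theorem 3.5]{DPR} for our pencil.

2. Steps 1--3 take $\mathcal O(NM\log(2M)(M^2+\log N))$ operations. Indeed, $\Lambda_\by(T_k)=(y_k+y_{k-1})/2$ with $y_{-1}=y_0$, so the numbers $u_a$ and $\Lambda_\by(p_a)$ are obtained by fast cosine transforms. The same holds for sums $\sum_{b\ne a}v_b\delta_b(z_a-z_b)^{-i}$, $i=1,2$, which can be read off from the first two derivatives of $\sum_bv_bp_b$ at the nodes. These sums give the $d_a$, because $\sum_b(-1)^bp_b=1$. They also give the diagonal and any single column of $\mathbf F^T\mathbf F$ in $\mathcal O(N\log N)$ operations. Greedy pivoting reaches $1/M!$ of the largest volume \cite{CM}, so at most $\log_2M!$ exchanges follow. Each is found in $\mathcal O(NM^2)$ operations \cite{GE}. Steps 4 and 5 involve only matrices of size $\mathcal O(M)$.
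\end{remark}

\section{Reconstruction from noisy data}

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $N\ge2M$ be even, and let $f$ be a sum of the form \eqref{model} with at most $M$ terms. Let $\by=\bff+\be$ with $\|\be\|_*\le\epsilon$, where $\epsilon>0$. Then Algorithm \ref{alg} almost surely returns a sum $\tilde f$ of length $M$, possibly with non-real parameters, whose samples are real. Moreover:
\begin{enumerate}
\item[(i)] With probability at least $1/2$,
\begin{equation}\label{bound}
\|\bff-\tilde\bff\|_2\le(2M)^C\epsilon .
\end{equation}
\item[(ii)] If all $\gamma_j$ are positive, then almost surely $\tilde\phi_j\in(0,K)$ and $\tilde\gamma_j>0$ for all $j$.
\end{enumerate}
\end{theorem}

Until the end of the proof we scale the data so that $\eta=1$. By \eqref{prod} and \eqref{up},
\begin{equation}\label{noise}
|\Lambda_\be(T_np_a)|\le c_a,\quad |\Lambda_\be(p_a^2)|\le c_a,\quad |\Lambda_\be(p_ap_b)|\le\frac{4\min(c_a,c_b)}{|a-b|}\quad(a\ne b).
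\end{equation}

\subsection{Annihilating polynomials}

The first lemma is the only place where the choice of $S$ is used.

\begin{lemma}\label{pivot}
For each $\ell\in\Gamma$ there is a polynomial $r_\ell=p_\ell+\sum_{k\in S}\xi_{\ell k}p_k$ such that all the numbers $|\xi_{\ell k}|$, $|\Lambda_\by(r_\ell p_a)|/c_a$ and $|\Lambda_\by(r_\ell T_n)|$ are at most $16(M+1)$.
\end{lemma}

\begin{proof}
By \eqref{atoms} and \eqref{noise}, $\mathbf F$ is the sum of a matrix of rank at most $M$ and a matrix whose columns have norm at most $8$. The Gram matrix $\mathbf G$ of the columns in $S\cup\{\ell\}$ therefore has an eigenvalue not exceeding $64(M+1)$. Let $\varrho$ be the distance of column $\ell$ from the span of the columns in $S$. Cramer's rule and step 2 give $(\mathbf G^{-1})_{kk}\le4(\mathbf G^{-1})_{\ell\ell}=4/\varrho^2$ for all $k$. Hence
\[
\frac1{64(M+1)}\le\operatorname{tr}\mathbf G^{-1}\le\frac{4(M+1)}{\varrho^2},
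\]
that is, $\varrho\le16(M+1)$. The numbers in the lemma are the moduli of entries of the residual vector of the orthogonal projection.
\end{proof}

The second lemma uses that the frequencies of $f$ are real. We need a bound of Hal\'asz, whose sharp form is in \cite{LSV}: for every $m\ge1$ there is an $H\in\Pi_m$ with $H(0)=1$, $H(1)=0$ and $|H|\le\ee^{2/m}$ on the unit circle. The squaring in the proof is borrowed from the reproducing filters of Juditsky and Nemirovski, see \cite{O}.

\begin{lemma}\label{local}
If $n\ge4M^2$, there is a polynomial $r^*=T_n+\sum_bw_b^*p_b$ that vanishes at all $x_j$, has at most $M$ nonzero coefficients $w_b^*$, and satisfies $\sum_b|w_b^*|=\mathcal O(M^2)$.
\end{lemma}

\begin{proof}
Take $m=\lfloor n/(4M)\rfloor\ge M$ and $P(z)=\prod_jH(\ee^{-\ii\phi_jh}z)H(\ee^{\ii\phi_jh}z)$. This polynomial is real, has degree at most $n/2$, and satisfies $P(0)=1$. Thus
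\[
r^*(\cos\theta)=\operatorname{Re}\Big(\ee^{-\ii n\theta}\big(1-(1-P(\ee^{\ii\theta}))^2\big)\Big)
\]
defines an element of $T_n+\Pi_{n-1}$ that vanishes at all $x_j$. Its coefficients satisfy $|w_b^*|=|r^*(z_b)|\le|1-P(\ee^{\ii\theta_b})|^2$. With the normalized $L^2$ norm on the circle, Parseval's identity gives
\[
\sum_b|w_b^*|\le n\|1-P\|_{L^2}^2=n(\|P\|_{L^2}^2-1)\le n(\ee^{8M/m}-1)=\mathcal O(M^2).
\]
The conditions $r^*(x_j)=0$ are at most $M$ linear equations for $\bw^*$. Among their solutions of least $1$-norm there is one with at most $M$ nonzero entries.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\emph{1. The output is well defined.} If all $t_k$ tend to infinity, then $\bA$ becomes invertible, $\bw\to\mathbf0$ and $q\to\prod_{k\in S}(z-z_k)$. So $\det\bA$, the discriminant of $q$, the value $q(-1)$ and the values $q(z_\ell)$, $\ell\in\Gamma$, are nonzero rational functions of $(t_k)$. Almost surely none of them vanishes. Then Lemma \ref{gauss} applies, and $\Lambda_{\tilde\bff}=\nu$.

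\medskip
\emph{2. Proof of (ii).} We have
\[
\Lambda_\be((1\pm x)p_ap_b)=(1\pm z_b)\Lambda_\be(p_ap_b)\pm\delta_b\Lambda_\be(T_np_a).
\]
Fix the sign and put $\mu_a=\sqrt{c_a(1\pm z_a)}$. By symmetry we may assume $1\pm z_b\le1\pm z_a$. By \eqref{noise}, the first term on the right has modulus at most $4\mu_a\mu_b$. The second has modulus at most $2s_bc_bc_a/n\le2\mu_a\mu_b$. Here we used $1-z_a=2s_a^2$, $1+z_a=2c_a^2$ and $s_a,c_a,c_b\ge\frac1{2n}$.

Now divide the entries of $\bA\pm\bB$ by $\mu_a\mu_b$. The contribution of $\bff$ is positive semidefinite by \eqref{atoms}. The contribution of $\be$ has norm at most $6M$, and that of $\bD$ is $\diag(t_k)$ with $t_k\ge7M$. Thus $\bA\pm\bB$ are positive definite, and Lemma \ref{gauss} gives (ii).

\medskip
\emph{3. Preparations for (i).} Call a functional $\Theta$ \emph{small} if $|\Theta(T_np_a)|+|\Theta(p_a^2)|\lesssim c_a$ for all $a$. For $v=v_\infty T_n+\sum_bv_bp_b$ let $|v|_1=|v_\infty|+\sum_b|v_b|$. By \eqref{prod} and \eqref{up}, a small functional satisfies
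\begin{equation}\label{small}
|\Theta(vp_a)|\lesssim c_a|v|_1 .
\end{equation}
Put $\Lambda(v)=\Lambda_\by(v)+\sum_{k\in S}c_kt_kv(z_k)$. Then $\Lambda(T_np_k)=u_k$ and $\Lambda(p_kp_b)=A_{kb}$ for $k,b\in S$. The differences between $\Lambda$, $\Lambda_\by$ and $\Lambda_\bff$ are small, uniformly in the $t_k$.

Call $v$ \emph{admissible} if $|v|_1\lesssim1$ and $|\Lambda(vp_a)|\lesssim c_a$ for all $a$. By Lemma \ref{pivot} and \eqref{small}, each $r_\ell$ is admissible, and $|\Lambda(r_\ell T_n)|\lesssim1$. If $n\ge4M^2$, then $r^*$ is admissible, and so is
\[
r^0=r^*-\sum_{\ell\in\Gamma}w_\ell^*r_\ell=T_n+\sum_{k\in S}w_k^0p_k,\qquad |r^0|_1=\mathcal O(M^4).
\]
Let $Q^0=r^0/T_n$. By \eqref{up}, we have $|Q^0(z_m)|\ge\frac12$ whenever $\dist(m,S)\ge4|r^0|_1$. This excludes $\mathcal O(M^5)$ indices. Hence we can fix $n_0=\mathcal O(M^5)$, depending only on $M$ and with $n_0\ge4M^2$, such that for $n\ge n_0$
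\begin{equation}\label{near}
\text{each $\ell$ has an $m\in\Gamma\setminus\{\ell\}$ with $|m-\ell|\le n_0$ and $|Q^0(z_m)|\ge\tfrac12$.}
\end{equation}

\medskip
\emph{4. The inverse of $\bA$.} Let $\hat\bA=(A_{kb}/\sqrt{c_kc_b})_{k,b\in S}$. This is a fixed symmetric matrix plus $\diag(t_k)$, so we can use the argument of Wegner \cite{W}. For $s>0$, the Schur complement formula shows that the $k$-th diagonal entry of $(\hat\bA-\ii s\mathbf I)^{-1}$ equals $1/(t_k-\zeta)$, where $\zeta$ does not depend on $t_k$ and $\operatorname{Im}\zeta>0$. Its imaginary part therefore has expectation at most $\pi/M$. An eigenvalue of $\hat\bA$ in $[-s,s]$ makes the imaginary part of the trace at least $1/(2s)$, so it occurs with probability at most $2\pi s$. Consequently the event
\[
\mathcal E=\{\|\hat\bA^{-1}\|_2\le26\}
\]
has probability at least $3/4$. We claim that on $\mathcal E$
\begin{equation}\label{inv}
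|(\bA^{-1})_{kb}|\,c_b\lesssim1\quad(k,b\in S),\qquad\text{and}\qquad\|\bw\|_\infty\lesssim1\ \text{ if }n\ge n_0 .
\end{equation}
For $n<n_0$ this is clear, since $c_k\gtrsim1$.

Let $n\ge n_0$. For $0\le\sigma\le1$ put $\bar c_k=\max(c_k,\sigma)$, $W_k=\sqrt{\bar c_k/c_k}\ge1$, and
\[
X(\sigma)=\max_{k,b\in S}X_{kb},\qquad X_{kb}=|(\bA^{-1})_{kb}|\,c_b\frac{W_b}{W_k}=|(\hat\bA^{-1})_{kb}|\sqrt{\bar c_b/\bar c_k}.
\]
The function $X$ is continuous, and $X(1)\le26$. Let $\tilde\bw=\bA^{-1}\bdelta_S$. From $\bw=\bw^0-\bA^{-1}(\Lambda(r^0p_b))_{b\in S}$ and $\delta_b\le2c_b/n$ we obtain
\begin{equation}\label{ww}
|w_k|\lesssim(1+X)W_k,\qquad|\tilde w_k|\lesssim XW_k/n .
\end{equation}
The symmetry of $\bA^{-1}\bB\bA^{-1}$ and \eqref{AB} imply
\begin{equation}\label{disp}
(z_k-z_b)(\bA^{-1})_{kb}=w_k\tilde w_b-\tilde w_kw_b .
\end{equation}
Let $R\ge2$. If $\bar c_b\le R^2\bar c_k$, then $X_{kb}\le26R$. Otherwise $W_b=1$ and $c_b>R^2c_k\ge R^2/(2n)$, so that $|z_k-z_b|=2(c_b^2-c_k^2)\ge c_b^2$. In this case \eqref{ww} and \eqref{disp} give $X_{kb}\lesssim(1+X)^2/(nc_b)\le2(1+X)^2/R^2$. Thus
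\[
X(\sigma)\le\max\big\{26R,\ P_1(1+X(\sigma))^2/R^2\big\},
\]
where $1\le P_1\lesssim1$ does not depend on $R$ or $\sigma$. For $R=100P_1$ this excludes the value $X(\sigma)=52R$. By continuity $X(0)<52R\lesssim1$. Together with \eqref{ww} at $\sigma=0$, this proves \eqref{inv}.

From now on we divide $r$, $Q$ and $\bw$ by $\max(1,\|\bw\|_\infty)$ and keep the notation. So
\begin{equation}\label{normal}
r=w_\infty T_n+\sum_{k\in S}w_kp_k,\qquad\max(w_\infty,\|\bw\|_\infty)=1 .
\end{equation}
On $\mathcal E$ we have $w_\infty\gtrsim1$ if $n\ge n_0$.

\medskip
\emph{5. The residuals.} Put $\alpha_a=\Lambda(rp_a)$. By \eqref{Q}, $\alpha_k=0$ for $k\in S$. For $\ell\in\Gamma$, formula \eqref{prod} gives
\begin{equation}\label{rho}
\rho_\ell:=Qp_\ell=Q(z_\ell)p_\ell+\sum_{k\in S}w_k\chi_{k\ell}\,p_k,\qquad Q(z_\ell)=w_\infty+\sum_{k\in S}w_k\chi_{\ell k},
\end{equation}
and
\begin{equation}\label{rhob}
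\Lambda(\rho_\ell p_b)=\chi_{\ell b}\,\alpha_\ell+\chi_{b\ell}\,\alpha_b,\qquad b\ne\ell .
\end{equation}
The polynomial $\rho_\ell$ is a multiple of $q$. By \eqref{rho} and \eqref{up},
\begin{equation}\label{star}
|\Lambda(v\rho_\ell)|\lesssim c_\ell\qquad\text{for admissible }v.
\end{equation}
We claim that
\begin{equation}\label{res}
|\alpha_\ell|\lesssim c_\ell,\qquad\ell\in\Gamma .
\end{equation}
If $n<n_0$, this follows from
\[
\alpha_\ell=\Lambda(rr_\ell)=w_\infty\Lambda(T_nr_\ell)+\sum_{k\in S}w_k\Lambda(p_kr_\ell)
\]
and $c_\ell\gtrsim1$. If $n\ge n_0$, choose $m$ as in \eqref{near}. Expanding $Q^0p_m$ as in \eqref{rho}, we find $\Lambda(r^0\rho_m)=\Lambda(rQ^0p_m)=Q^0(z_m)\alpha_m$. So $|\alpha_m|\lesssim c_m$ by \eqref{star}. Further, \eqref{rhob} yields
\[
\Lambda(r_\ell\rho_m)=\chi_{\ell m}\alpha_\ell+\Big(\chi_{m\ell}+\sum_{k\in S}\xi_{\ell k}\chi_{mk}\Big)\alpha_m .
\]
Since $|\chi_{\ell m}|\gtrsim1$ and $c_m\lesssim c_\ell$ by \eqref{low}, another use of \eqref{star} gives \eqref{res}.

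\medskip
\emph{6. A lower bound for $Q$ at the nodes.} Fix $\ell\in\Gamma$ and put $\boldsymbol\psi=\bA^{-1}(\chi_{\ell b})_{b\in S}$. The polynomial $\rho_\ell-Q(z_\ell)r_\ell$ lies in the span of the $p_k$, $k\in S$. We multiply it by $p_b$, $b\in S$, apply $\Lambda$, and use \eqref{rhob}. Solving for its coefficients gives
\begin{equation}\label{key}
w_k\chi_{k\ell}=\alpha_\ell\psi_k+Q(z_\ell)\Big(\xi_{\ell k}-\sum_{b\in S}(\bA^{-1})_{kb}\Lambda(r_\ell p_b)\Big),\qquad k\in S .
\end{equation}
On $\mathcal E$ the bracket has modulus $\lesssim1$, by \eqref{inv}.

Let $s>0$ be smaller than a sufficiently high fixed power of $1/(2M)$. The implied constants below do not depend on $s$. Suppose that $\mathcal E$ occurs and $|Q(z_\ell)|\le s$. Then there is a $k\in S$ with
\begin{equation}\label{k}
|w_k|\gtrsim1,\qquad|k-\ell|\lesssim1 .
\end{equation}
Indeed, if $n\ge n_0$ or $w_\infty=1$, then \eqref{rho} forces $|w_k\chi_{\ell k}|\ge w_\infty/(2M)$ for some $k$, and \eqref{up} applies. Otherwise $n<n_0$ and some $|w_k|$ equals $1$.

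By \eqref{low}, $|w_k\chi_{k\ell}|\gtrsim1$ and $c_\ell\lesssim c_k$. So \eqref{key} and \eqref{res} imply $c_k|\psi_k|\gtrsim1$. If $t_k$ is replaced by $t_k+\tau$, the Sherman--Morrison formula shows that the ratio $Q(z_\ell)/w_k$ becomes
\[
\frac{Q(z_\ell)}{w_k}+\tau c_k\Big((\bA^{-1})_{kk}\frac{Q(z_\ell)}{w_k}-\psi_k\Big).
\]
This is an affine function of $\tau$ whose slope has modulus $\gtrsim1$. Fix the other random variables. The values of $t_k$ for which $\mathcal E$, \eqref{k} and $|Q(z_\ell)|\le s$ hold together then lie in an interval of length $\lesssim s$.

The number of pairs $(k,\ell)$ permitted by \eqref{k} is $\lesssim1$. We can therefore choose $s\gtrsim1$ so that these events have total probability at most $1/4$. With probability at least $1/2$, the event $\mathcal E$ occurs and
\begin{equation}\label{Qlow}
|Q(z_\ell)|>s\gtrsim1\qquad\text{for all }\ell\in\Gamma .
\end{equation}
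We assume this from now on.

\medskip
\emph{7. The error functional is small.} Let $\Theta=\Lambda-\nu$. By \eqref{match}, $\Theta(T_np_k)=\Theta(p_k^2)=0$ for $k\in S$. Also $\Theta=\Lambda$ on multiples of $q$. For $\ell\in\Gamma$, formulas \eqref{rho}, \eqref{prod} and \eqref{rhob} thus give
\begin{align*}
Q(z_\ell)\,\Theta(T_np_\ell)&=\Lambda(T_n\rho_\ell)=\alpha_\ell,\\
Q(z_\ell)\,\Theta(p_\ell^2)+\Theta(T_np_\ell)\sum_{k\in S}w_k\chi_{k\ell}\chi_{\ell k}
&=\Lambda(\rho_\ell p_\ell)=\Lambda(\rho_\ell r_\ell)-\alpha_\ell\sum_{k\in S}\xi_{\ell k}\chi_{\ell k}.
\end{align*}
By \eqref{star}, \eqref{res} and \eqref{Qlow}, $\Theta$ is small. Hence so is $E=\Lambda_\bff-\nu$. If $n<n_0$, Lemma \ref{norm} now gives $\|\bff-\tilde\bff\|_2\lesssim\sqrt n=\epsilon$.

\medskip
\emph{8. Decay for $n\ge n_0$.} Let $J$ be the union of $S$, the support of $\bw^*$, and the set of indices $a$ with $z_a\in\{x_j\}$. Then $|J|\le3M$. Consider an index $\ell$ with $D_\ell:=\dist(\ell,J)\ge4|r^*|_1$. For $Q^*=r^*/T_n$ we have $|Q^*(z_\ell)|\ge\frac12$, and the polynomial
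\[
\rho_\ell^*=Q^*p_\ell=Q^*(z_\ell)p_\ell+\sum_{b\in J}w_b^*\chi_{b\ell}\,p_b
\]
vanishes at all $x_j$. Since $\rho_\ell$ vanishes at all $\tilde x_j$, we have
\[
E(r^*\rho_\ell)=0,\qquad E(\rho_\ell^*\rho_\ell)=0 .
\]
Note that $c_b|\chi_{b\ell}|\le2c_\ell/D_\ell$ for $b\in J$. We insert \eqref{rho} into the first identity and use \eqref{small} and \eqref{Qlow}. This gives $|E(r^*p_\ell)|\lesssim c_\ell/D_\ell$. As $r^*p_\ell=T_n\rho_\ell^*$, it follows that $|E(T_np_\ell)|\lesssim c_\ell/D_\ell$.

When the second identity is expanded, every term except $Q^*(z_\ell)Q(z_\ell)E(p_\ell^2)$ contains a factor $\chi_{b\ell}E(p_bp_a)$ with $b\in J$. Hence $|E(p_\ell^2)|\lesssim c_\ell/D_\ell$ as well.

Finally, $\sum_{\ell\notin J}D_\ell^{-2}\le\pi^2M$, and the number of indices with $D_\ell<4|r^*|_1$ is $\lesssim1$. Therefore
\[
\sum_a\frac{E(T_np_a)^2+E(p_a^2)^2}{c_a^2}\lesssim1,
\]
and Lemma \ref{norm} gives \eqref{bound}.\qed

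\begin{remark}
The conditions for success can be checked from the data. Repeat step 3 of the algorithm $i$ times. Among the draws for which $\mathcal E$ occurs, keep one with the largest value of $\min_{\ell\in\Gamma}|Q(z_\ell)|$ in the normalization \eqref{normal}. The failure probability is then at most $2^{-i}$.
\end{remark}

\subsection{Random noise, approximation and parameter errors}

Let $E_M(\by)$ be the infimum of $\|\by-\bff\|_2$ over all sums \eqref{model} with at most $M$ terms. Let $E_M^+(\by)$ be the infimum over those with positive coefficients.

\begin{corollary}\label{cor}
Let $N\ge2M$ be even.
\begin{enumerate}
\item Let the entries of $\be$ be independent and centered, and either Gaussian with variance $\sigma^2$ or bounded by $\sigma$. With probability at least $1-1/N$ over the noise, Theorem \ref{main} applies with $\epsilon=C_0\sigma\sqrt{6\log N}$.
\item Let $\by\in\rr^N$ be arbitrary and $\epsilon>C_0E_M(\by)$. Then $\|\by-\tilde\bff\|_2\lesssim\epsilon$ with probability at least $1/2$. If $\epsilon>C_0E_M^+(\by)$, then almost surely $\tilde f$ has the form \eqref{model} with positive coefficients.
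\item Let $f$ have exactly $M$ terms, with coefficients of any sign and all $\phi_j>0$. Let $\mathbf J$ be the Jacobian of $\bff$ with respect to the $2M$ parameters, and let $\varkappa_j$ be the norm of the row of $\mathbf J^\dagger$ belonging to $\phi_j$. If $\epsilon$ is below a threshold depending on $f$ and $N$, then \eqref{bound} implies that $\tilde f$ has the form \eqref{model} and that, after relabeling,
\[
|\tilde\phi_j-\phi_j|\le2(2M)^C\varkappa_j\,\epsilon,\qquad j=1,\dots,M.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
1. By Lemma \ref{norm}, $\|\be\|_*$ is the largest modulus of $N$ linear functionals of $\be$, each of norm at most $C_0$. By the Gaussian tail bound or Hoeffding's inequality, each modulus exceeds $\epsilon$ with probability at most $2N^{-3}$.

2. Apply Theorem \ref{main} to a sum $f$ with $C_0\|\by-\bff\|_2\le\epsilon$.

3. The Hankel matrix $(\Lambda_\bff(x^{i+k}))_{i,k=0}^{M-1}$ is invertible. The monic polynomial $q$ satisfies $\Lambda_{\tilde\bff}(qx^i)=0$ for $i<M$, so it tends to $\prod_j(x-x_j)$ as $\tilde\bff\to\bff$. Since $q$ is real, its zeros are eventually real and lie in $(-1,1)$. The coefficients are then real and converge too. The matrix $\mathbf J$ has full column rank, because the values and derivatives at the $x_j$ are independent functionals on $\Pi_{2M-1}$. The parameter error is thus $\mathbf J^\dagger(\tilde\bff-\bff)+\mathcal O(\|\tilde\bff-\bff\|_2^2)$.
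\end{proof}

For comparison, under Gaussian noise $\sigma\varkappa_j$ is the Cram\'er--Rao lower bound for the standard deviation of an unbiased estimate of $\phi_j$.

\section{Real frequencies for coefficients of arbitrary sign}

We now show that real frequencies, which Theorem \ref{main}(ii) provides for positive coefficients, cannot be obtained efficiently for arbitrary signs at every noise level.

\begin{theorem}\label{hard}
Fix an integer $c\ge1$. Given $M$, a vector $\by\in\mathbb Q^N$ with $N=2M+2$, and a rational $\epsilon>0$, all in binary, it is NP-hard to distinguish between
\[
E_M(\by)\le\epsilon\qquad\text{and}\qquad E_M(\by)>2^{N^c}\epsilon .
\]
\end{theorem}

We reduce from the NP-complete partition problem \cite{K}: given positive integers $\kappa_1,\dots,\kappa_m$ with $m\ge2$, decide whether $\sum_i\sigma_i\kappa_i=0$ for some signs $\sigma_i=\pm1$. The equation is encoded as a drop in the degree of an interpolating polynomial, a device known from \cite{GRS}. The signs are enforced by the non-real zeros of the cubics $\alpha(\xi-1)^3+\beta(\xi+1)^3$ with $\alpha\beta\ne0$.

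\begin{proof}
1. \emph{Construction.} The numbers $B_1,B_2,B_3$ below are a priori bounds of the form $2^{\mathrm{poly}(L)}$, where $L$ is the length of the input. Put $M=3m$, $\kappa=\sum_i\kappa_i$, $\tau=1/(4M\kappa)$ and
\[
P_2(\xi)=3\xi^2+1-\tau^2,\qquad P_3(\xi)=\xi^3+(3-\tau^2)\xi .
\]
Then $P_3\pm P_2=(\xi\pm1)((\xi\pm1)^2-\tau^2)$. For a rational $\mu>0$ let $\mu_i=\mu\kappa_i$ and
\[
R(x)=\prod_{i=1}^m\mu_i^3P_3\Big(\frac{x-i}{\mu_i}\Big),\qquad
G(x)=\prod_{i=1}^m\frac{\mu_i^2}3P_2\Big(\frac{x-i}{\mu_i}\Big),\qquad
\omega(x)=\prod_{i=1}^m(x-i).
\]
The polynomials $R$ and $G$ are monic and coprime. For $b\in\rr$ and $\mathbf s\in\rr^m$ with $\sum_i\kappa_is_i=0$, put
\[
q_{b,\mathbf s}=bR+3\mu\,G\sum_{i=1}^m\kappa_is_i\frac{\omega(x)}{x-i}.
\]
These polynomials form the space $\mathcal Q=\rr R+G\,\Pi_{m-2}$.

For any polynomial $q$ write $q^{[i]}(\xi)=q(i+\mu_i\xi)/(\mu_i\omega'(i))^3$. The function $q^{[i]}_{b,\mathbf s}$ is linear in $(b,\mathbf s)$ and polynomial in $\xi$ and $\mu$, with coefficients of size at most $2^{\mathrm{poly}(L)}$. At $\mu=0$ it equals $bP_3+s_iP_2$. We can therefore fix $\mu=2^{-\mathrm{poly}(L)}\le1/(10\kappa)$ such that
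\begin{equation}\label{zoom}
|q^{[i]}_{b,\mathbf s}(\xi)-bP_3(\xi)-s_iP_2(\xi)|\le\tfrac14\tau^3\|(b,\mathbf s)\|_\infty,\qquad \xi\in\mathbb C,\ |\xi|\le3 .
\end{equation}

Let $\Psi(v)$ be the coefficient of $x^{M-1}$ in the remainder of $vG^{-1}$ modulo $R$. For $q\in\Pi_M$, the numbers $\Psi(qx^j)$, $j=0,\dots,2m$, all vanish exactly when the remainder of $qG^{-1}$ has degree at most $m-2$. Thus
\begin{equation}\label{ker}
\mathcal Q=\{q\in\Pi_M:\ \Psi(qx^j)=0\text{ for }j=0,\dots,2m\}.
\end{equation}
For a rational $\Delta\in(0,1/(m+1))$, to be chosen in part 3, we define
\[
y_k=\Psi(V_k(\Delta x)),\quad k=0,\dots,N-1,\qquad\epsilon=B_1\Delta^{5m+1}.
\]
The bounds $B_1,B_2,B_3$ will not depend on $\Delta$.

\smallskip
2. \emph{A partition gives $E_M(\by)\le\epsilon$.} Let $\sum_i\sigma_i\kappa_i=0$ and $q=q_{1,\boldsymbol\sigma}$. By \eqref{zoom}, $q^{[i]}$ has alternating signs at the points with $\xi+\sigma_i=-2\tau,-\frac\tau2,\frac\tau2,2\tau$. So the monic polynomial $q$ has $M$ simple zeros $\zeta_j\in(0,m+1)$.

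The functional $\Psi_0(v)=\Psi(v\bmod q)$ is a real combination of the evaluations at the $\zeta_j$. By \eqref{atoms}, the numbers $f_k=\Psi_0(V_k(\Delta x))$ are the samples of a sum \eqref{model} with at most $M$ terms and $\cos(\phi_jh)=\Delta\zeta_j$. By \eqref{ker}, $\Psi_0=\Psi$ on $\Pi_{5m}$. The remaining moments of $\Psi$ and $\Psi_0$ up to order $N-1$ are rational numbers of polynomial length. Hence $\|\by-\bff\|_2\le B_1\Delta^{5m+1}$ for a suitable $B_1$ independent of the signs.

\smallskip
3. \emph{The inequality $E_M(\by)\le2^{N^c}\epsilon$ gives a partition.} Choose $f$ with $\|\by-\bff\|_2\le2^{N^c+1}\epsilon$, and let $\Psi_0(v)=\Lambda_\bff(v(x/\Delta))$. The coefficient vector of $x^i$ in the basis $(V_k)$ has norm at most $1$. Therefore
\[
|(\Psi-\Psi_0)(x^i)|\le\Delta^{-i}\|\by-\bff\|_2\le2^{N^c+1}B_1\Delta,\qquad i\le5m .
\]
Let $q\in\Pi_M$ be a scalar multiple of $\prod_j(x-x_j/\Delta)$ whose monomial coefficients have $1$-norm one. It has only real zeros, and $\Psi_0$ annihilates its multiples. So $|\Psi(qx^j)|\le2^{N^c+1}B_1\Delta$ for $j\le2m$.

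The linear system in \eqref{ker} has rational entries of polynomial length. By Cramer's rule, $q$ lies within $B_2\Delta$ of some $q_{b,\mathbf s}$. If $B_2\Delta\le\frac12$, then $\|(b,\mathbf s)\|_\infty\ge1/B_3$. Rescale both polynomials so that $\|(b,\mathbf s)\|_\infty=1$. We fix $\Delta=2^{-\mathrm{poly}(L)}$ so small that now $|q^{[i]}-q^{[i]}_{b,\mathbf s}|\le\frac14\tau^3$ for $|\xi|\le3$. With this choice, $\by$ and $\epsilon$ are computable in polynomial time.

Fix $i$ and put
\[
F(\xi)=b(\xi^3+3\xi)+s_i(3\xi^2+1)=\alpha(\xi-1)^3+\beta(\xi+1)^3,
\]
where $\alpha=(b-s_i)/2$ and $\beta=(b+s_i)/2$. By \eqref{zoom}, $|q^{[i]}-F|\le5\tau^2$ for $|\xi|\le3$. By Cauchy's estimate, the derivatives differ by at most $5\tau^2$ for $|\xi|\le2$.

Suppose that $0<|\beta|\le|\alpha|$. Let $t\in[-1,1]$ satisfy $t^3=-\beta/\alpha$, and let $\varsigma=\ee^{2\pi\ii/3}$. Then $\xi_0=(1+t\varsigma)/(1-t\varsigma)$ is a zero of $F$ with $|\xi_0|\le\sqrt3$, and
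\[
|\operatorname{Im}\xi_0|\,|F'(\xi_0)|=\frac{\sqrt3\,|t|}{1+t+t^2}\cdot\frac{12|\alpha|t^2}{\sqrt{1+t+t^2}}\ge4|\beta| .
\]
Every $p\in\Pi_M$ with only real zeros satisfies $|\operatorname{Im}\xi|\,|p'(\xi)|\le M|p(\xi)|$, as its logarithmic derivative shows. For $p=q^{[i]}$ and $\xi=\xi_0$ we obtain $4|\beta|\le5M\tau^2+10\tau^2\le10M\tau^2$. The case $0<|\alpha|\le|\beta|$ follows by the reflection $\xi\mapsto-\xi$, and the case $\alpha\beta=0$ is trivial.

So there is always a sign $\sigma_i$ with $|s_i-\sigma_ib|\le5M\tau^2<1/(4\kappa)$. In particular $|b|\ge\frac12$. Since $\sum_i\kappa_is_i=0$, we conclude that $|\sum_i\sigma_i\kappa_i|\le\frac12$. This integer is therefore zero.
\end{proof}

\begin{remark}
1. Suppose that an algorithm of polynomial bit complexity returned at most $M$ real frequencies and an error of at most $2^{N^c}\epsilon$ whenever $E_M(\by)\le\epsilon$. Evaluating this error would decide the partition problem. So there is no such deterministic algorithm unless $\mathrm P=\mathrm{NP}$, and no such randomized algorithm unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

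2. The proof also shows that the real Waring rank of a binary form is NP-hard to compute. Consider the form $\sum_i\binom{5m}i\Psi(x^i)X^iY^{5m-i}$. By part 2, a partition makes it a real combination of $3m$ powers of real linear forms. Conversely, such a combination yields, by \eqref{ker}, a nonzero element of $\mathcal Q$ with only real zeros. Part 3 then gives a partition.
\end{remark}

\section{Conclusions}

Exact recovery of cosine sums by Loewner pencils has a stable counterpart. After pivoting and a random diagonal shift, a real symmetric $M\times M$ pencil amplifies a given noise bound by at most a fixed power of $2M$, uniformly in the frequencies, the noise level and the even number $N\ge2M$ of samples. The computed frequencies are real at every noise level if the coefficients are positive. For arbitrary signs they are real under the small-noise assumptions of Corollary \ref{cor}, while keeping them real at every noise level is NP-hard. The best exponent in \eqref{bound} and the behavior of the algorithm in floating point arithmetic remain open.

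\begin{thebibliography}{99}\small

\bibitem{BGY} D.~Batenkov, G.~Goldman, and Y.~Yomdin. Super-resolution of near-colliding point sources. \emph{Inf. Inference}, 10(2):515--572, 2021.

\bibitem{CCSW} D.~Cai, X.~Chen, X.~Shao, and Y.~Wang. Learning Fourier-sparse signals and multiband signals. arXiv:2609.02977, 2026.

\bibitem{CKPS} X.~Chen, D.M.~Kane, E.~Price, and Z.~Song. Fourier-sparse interpolation without a frequency gap. In \emph{Proc. FOCS}, 2016.

\bibitem{CM} A.~\c{C}ivril and M.~Magdon-Ismail. On selecting a maximum volume sub-matrix of a matrix and related problems. \emph{Theoret. Comput. Sci.}, 410:4801--4811, 2009.

\bibitem{CL} A.~Cuyt and W.-s.~Lee. Reduced matrix pencils for trigonometric, hyperbolic and sinc spectral estimation. arXiv:2611.36096, 2026.

\bibitem{DPP} N.~Derevianko, G.~Plonka, and M.~Petz. From ESPRIT to ESPIRA: estimation of signal parameters by iterative rational approximation. \emph{IMA J. Numer. Anal.}, 43(2):789--827, 2023.

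\bibitem{DPR} N.~Derevianko, G.~Plonka, and R.~Razavi. ESPRIT versus ESPIRA for reconstruction of short cosine sums and its application. arXiv:2204.03312, 2022.

\bibitem{DELZ} Z.~Ding, E.N.~Epperly, L.~Lin, and R.~Zhang. The ESPRIT algorithm under high noise: optimal error scaling and noisy super-resolution. In \emph{Proc. FOCS}, 2024.

\bibitem{EI} M.~Embree and A.C.~Ionita. Pseudospectra of Loewner matrix pencils. arXiv:1910.12153, 2019.

\bibitem{F} M.~Fiedler. Hankel and Loewner matrices. \emph{Linear Algebra Appl.}, 58:75--95, 1984.

\bibitem{GW} M.A.~Gilles and H.~Wilber. Low-rank approximation by randomly pivoted LU. arXiv:2601.22344, 2026.

\bibitem{GRS} O.~Goldreich, R.~Rubinfeld, and M.~Sudan. Learning polynomials with queries: the highly noisy case. \emph{SIAM J. Discrete Math.}, 13(4):535--570, 2000.

\bibitem{GoW} G.H.~Golub and J.H.~Welsch. Calculation of Gauss quadrature rules. \emph{Math. Comp.}, 23:221--230, 1969.

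\bibitem{GE} M.~Gu and S.C.~Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. \emph{SIAM J. Sci. Comput.}, 17(4):848--869, 1996.

\bibitem{HL} W.~Huang and P.~Liu. Stability analysis of single- and multi-snapshot ESPRIT. arXiv:2611.13633, 2026.

\bibitem{K} R.M.~Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{LSV} M.~Lachance, E.B.~Saff, and R.S.~Varga. Inequalities for polynomials with a prescribed zero. \emph{Math. Z.}, 168:105--116, 1979.

\bibitem{LLF} W.~Li, W.~Liao, and A.~Fannjiang. Super-resolution limit of the ESPRIT algorithm. \emph{IEEE Trans. Inform. Theory}, 66(7):4593--4608, 2020.

\bibitem{MA} A.J.~Mayo and A.C.~Antoulas. A framework for the solution of the generalized realization problem. \emph{Linear Algebra Appl.}, 425:634--662, 2007.

\bibitem{O} D.M.~Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383, 2024.

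\bibitem{W} F.~Wegner. Bounds on the density of states in disordered systems. \emph{Z. Phys. B}, 44:9--15, 1981.

\end{thebibliography}
\end{document}
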